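# A Short Proof of the Payoff Formula for General Lotto Games with Binary Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A competitor who learns something about a rival's allocation before committing its own resources can use that knowledge to its advantage. Díaz-García, Paarporn and Marden quantified this advantage in a General Lotto game where a "Breaker" learns on which side of a threshold an "Attacker's" allocation lies. Their payoff formula has nine branches, and its proof rests on two auxiliary games and a long case analysis. We give a short, self-contained proof for all positive budgets and thresholds. The formula is the lower convex envelope of one point and two arcs. Convex combinations give the Attacker's strategy, and supporting lines give the Breaker's. The formula is the value of the game whichever signal is assigned to an allocation exactly at the threshold. If that signal is "high," an equilibrium always exists. If it is "low," we determine exactly when one exists.

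## I. Introduction

When adversaries compete with limited resources, each relies on keeping its allocation unpredictable. Even a coarse observation of one side's allocation can therefore change the outcome. General Lotto games, in which budgets bind only in expectation, are simple enough for this effect to be computed exactly.

The game without observation was solved in [2], [3] for equal budgets and in [4], [5] for unequal budgets. Later work added caps [6], head starts [7], [8], and scouts that reveal the opponent's allocation with some probability [9]; see [10] for a survey. Díaz-García, Paarporn and Marden [1] introduced a sensor that tells one player whether the other's allocation is above or below a threshold. Their main theorem [1, Theorem 2] gives the informed player's payoff for all parameters.

The only earlier proof we know of is the original one. It assigns a sub-game to each signal. One sub-game is solved by importing the equilibrium theory of head starts [7], [8]. The other is solved using results on capped all-pay auctions [11] and a further three-case lemma. The two payoff functions then enter an optimization problem in three variables, which is solved through a tree with nine terminal cases.

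The contribution of this paper is a proof of the whole theorem that solves neither the sub-games nor the optimization problem, and uses no earlier result about games. We plot the cost and guarantee of a one-parameter family of Attacker strategies as points in the plane. A single identity, Equation (5), shows that the Breaker can afford to use any decreasing line below these points as a lower bound on its winning probability. The value is then a convex envelope, which one tangent formula computes. The proof also gives explicit strategies.

Several ingredients are borrowed. The model and formula are from [1], whose optimization problem already amounts to convexifying two sub-game values. Using a uniform distribution to bound a winning probability by an affine function is the classical Lotto argument [2], [5], also used in [9]. Our component strategies have the shapes familiar from games with caps and head starts [6]–[8]. Describing a value as an envelope is standard in the study of information, as in [12]. What we add is Lemma 2 and the short route to the theorem that it provides.

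## II. Model

### A. The General Lotto Game

An Attacker $A$ and a Breaker $B$ have budgets $X_A,X_B>0$. Let $\mathbb F(X)$ be the set of distributions on $[0,\infty)$ with mean at most $X$. In the classic game, the players independently draw allocations $x_A$ and $x_B$ from distributions in $\mathbb F(X_A)$ and $\mathbb F(X_B)$. The Breaker wins if $x_B\ge x_A$, and the Attacker wins otherwise. Each player's payoff is its probability of winning.

### B. General Lotto Games with Binary Information

Fix a threshold $\tau>0$. In the game $\mathrm{GLI}(X_A,X_B,\tau)$, the Breaker first observes a signal $s(x_A)$, equal to $0$ if $x_A<\tau$ and to $1$ if $x_A>\tau$. We call the sensor *inclusive* if $s(\tau)=1$ and *strict* if $s(\tau)=0$. Both conventions occur in [1]: its model is stated with the strict sensor, while its sub-games use the intervals $[0,\tau)$ and $[\tau,\infty)$. We treat both.

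The Attacker chooses $F_A\in\mathbb F(X_A)$. The Breaker chooses a pair $F_B=(F_{B|0},F_{B|1})$ with each component in $\mathbb F(X_B)$, and receives

$$U_B(F_A,F_B)=\mathbb E_{x_A\sim F_A}\Big[\mathbb P_{x_B\sim F_{B|s(x_A)}}[x_B\ge x_A]\Big].\tag{1}$$

The Attacker receives $1-U_B$. An *equilibrium* is a pair of mutual best responses. The game has *value* $v$ if

$$\sup_{F_B}\inf_{F_A}U_B(F_A,F_B)=\inf_{F_A}\sup_{F_B}U_B(F_A,F_B)=v.$$

In that case every equilibrium pays the Breaker $v$.

## III. Results

The following is the main theorem of [1], with the role of the sensor convention made explicit.

**Theorem 1.** *Let $X_A,X_B,\tau>0$. With either sensor, $\mathrm{GLI}(X_A,X_B,\tau)$ has a value, which is the Breaker's payoff in every equilibrium. With the inclusive sensor, an equilibrium always exists. The value is as follows.*

*1) For $X_B\le\tau/2$:*

$$
\begin{aligned}
&1-\frac{X_A}{2X_B} &&\text{if } X_A\le X_B, &&\text{(I)}\\
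&\frac{X_B}{2X_A} &&\text{if } X_B\le X_A\le \tau/2, &&\text{(II)}\\
&\frac{X_B}{\tau}\Big(1-\frac{2X_A-\tau}{3\tau}\Big) &&\text{if } \tau/2\le X_A\le 5\tau/4, &&\text{(III)}\\
&\frac{X_B}{X_A+\sqrt{X_A^2-\tau^2}} &&\text{if } X_A\ge 5\tau/4. &&\text{(IV)}
\end{aligned}
$$

*2) For $\tau/2\le X_B\le 3\tau/4$:*

$$
\begin{aligned}
&1-\frac{2X_A}{\tau}\Big(1-\frac{X_B}{\tau}\Big) &&\text{if } X_A\le \tau/2, &&\text{(V)}\\
&\frac{2X_B(2\tau-X_A)}{3\tau^2} &&\text{if } \tau/2\le X_A\le 5\tau/4, &&\text{(VI)}\\
&\frac{X_B}{X_A+\sqrt{X_A^2-\tau^2}} &&\text{if } X_A\ge 5\tau/4. &&\text{(VII)}
\end{aligned}
$$

*3) For $X_B\ge 3\tau/4$:*

$$
\begin{aligned}
&1-\frac{X_A}{X_B+\sqrt{X_B^2+\tau^2}} &&\text{if } X_A\le\sqrt{X_B^2+\tau^2}, &&\text{(VIII)}\\
&\frac{X_B}{X_A+\sqrt{X_A^2-\tau^2}} &&\text{if } X_A\ge\sqrt{X_B^2+\tau^2}. &&\text{(IX)}
\end{aligned}
$$

For the strict sensor, the "equilibrium payoff" of [1] must in general be read as the value. The next statement shows why. It is not needed for the proof of Theorem 1.

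**Proposition 1.** *With the strict sensor, an equilibrium exists if and only if $X_A\le\tau/2$ and $X_B\le3\tau/4$.*

## IV. Numerical Example

We illustrate the strategies on the instance $X_A=7$, $X_B=10$, $\tau=13$ from [1], with the inclusive sensor. Put $r=10+\sqrt{269}\approx26.40$.

With probability $p=7/\sqrt{269}$, the Attacker draws a number uniformly from $[0,r]$ and raises it to $13$ if it is smaller. Otherwise it allocates $0$. This has mean $7$ and holds the Breaker to $1-p+10p/r=1-7/r$.

After signal $0$, the Breaker uses density $1/r$ on $(0,13)$ and puts the remaining mass at $13$. After signal $1$, it uses density $1/r$ on $(13,r)$ and puts the remaining mass at $0$. The two means are about $9.80$ and exactly $10$. This strategy beats each allocation $x$ with probability at least $1-x/r$. The value is therefore $1-7/r\approx0.7349$, as in (VIII).

## V. Analysis

Throughout, write $b=X_B$. The argument has three steps, whose proofs are in the Appendix.

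- Each of a family of points in the plane records a cost and a guarantee available to the Attacker.
- Each decreasing line below these points is a guarantee available to the Breaker.
- The formula in Theorem 1 is the lower convex envelope of the points, so the two guarantees meet.

### A. Points and Strategies for the Attacker

For $L>0$, let $t(L)=0$ if $L\le\tau$ and $t(L)=\tau$ if $L>\tau$. Let $H_L$ be the distribution of $\max\{t(L),u\}$, where $u$ is uniform on $[0,L]$. Its mean is

$$m(L)=\frac1L\int_0^L\max\{t(L),y\}\,dy=\frac{L^2+t(L)^2}{2L}.\tag{2}$$

Let $H_0$ be the point mass at $0$, and define

$$P_0=(0,1),\qquad P_L=\big(m(L),\,b/L\big)\quad(L>0).$$

**Lemma 1.** *With the inclusive sensor, if $(X_A,v)$ is a convex combination of points $P_L$, then the corresponding mixture $F_A^*$ of the $H_L$ has mean $X_A$ and satisfies $U_B(F_A^*,F_B)\le v$ for every admissible $F_B$.*

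### B. Lines and Strategies for the Breaker

**Lemma 2.** *Let $\ell$ be a strictly decreasing affine function with $\ell(0)>0$, and suppose that every $P_L$, $L\ge0$, lies on or above its graph. Then, with either sensor, the Breaker has an admissible strategy $F_B^*$ that wins against each allocation $x\ge0$ with probability at least $\ell(x)$.*

### C. The Convex Envelope

Fix $b$ and $\tau$, and an item of Theorem 1 that applies to them. For $x\ge0$, let $V(x)$ be the expression in that item with $X_A=x$.

**Lemma 3.** *The function $V$ is positive, strictly decreasing and convex. Every $P_L$ lies on or above its graph, and every point of its graph is a convex combination of at most two of the $P_L$.*

The Breaker will apply Lemma 2 to a supporting line of $V$ at $X_A$. The Attacker will mix the following distributions, with the weights that give mean $X_A$.

| Region | Distributions mixed by the Attacker |
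|---|---|
| (I) | $H_0$ and $H_{2b}$ |
| (II) | $H_{2X_A}$ |
| (III), (VI) | $H_\tau$ and $H_{2\tau}$ |
| (V) | $H_0$ and $H_\tau$ |
| (VIII) | $H_0$ and $H_L$, with $L=b+\sqrt{b^2+\tau^2}$ |
| (IV), (VII), (IX) | $H_L$, with $L=X_A+\sqrt{X_A^2-\tau^2}$ |

## VI. Conclusion

The nine branches of the formula of [1] are the segments and arcs of one convex envelope. The three ranges of $X_B$ record where the supporting line from $(0,1)$ touches the rest of the envelope: on the first arc, at a corner, or on the second arc. Lemmas 1 and 2 treat one signal at a time, so they also offer a starting point for the finer sensors proposed in [1].

## Appendix

### A. Proof of Lemma 1

Under $H_L$ with $L>0$, the signal is almost surely constant, and

$$\mathbb P[x_A\le y]\le\mathbb P[u\le y]\le y/L\qquad(y\ge0).\tag{3}$$

Hence the Breaker wins with probability at most $\mathbb E[x_B]/L\le b/L$. Against $H_0$ it wins with probability $1$. The claim follows because both the mean and the payoff (1) are linear in $F_A$. ∎

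### B. Proof of Lemma 2

Let $r>0$ be the zero of $\ell$. There is nothing to prove for $x\ge r$. In particular, if $r\le\tau$, the Breaker can allocate $0$ after signal $1$.

In the remaining situations, put $L=\min\{\tau,r\}$ for signal $0$ and $L=r$ for signal $1$. Every $x<r$ that produces the signal lies in $[t(L),L]$. Let the Breaker draw $x_B\in[0,L]$ with

$$\mathbb P[x_B>y]=\ell\big(\max\{t(L),y\}\big)\qquad(0\le y<L).\tag{4}$$

This defines a distribution, since the right side is continuous, nonincreasing, and between $\ell(r)=0$ and $\ell(0)\le1$. For $x\in[t(L),L]$ we have $\mathbb P[x_B\ge x]\ge\ell(x)$: this is trivial at $x=0$, and otherwise follows by letting $y\uparrow x$.

It remains to check the budget. Since $\ell$ is affine, (2) gives

$$\mathbb E[x_B]=\int_0^L\ell\big(\max\{t(L),y\}\big)\,dy=L\,\ell\big(m(L)\big).\tag{5}$$

This is at most $b$ precisely because $P_L$ lies on or above the graph of $\ell$. ∎

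### C. Proof of Lemma 3

Solving $m(L)=x$ gives $L=x+\sqrt{x^2-t(L)^2}$. So the points $P_L$ with $L>0$ form two arcs, the graph of $f_0$ over $(0,\tau/2]$ and the graph of $f_\tau$ over $(\tau,\infty)$, where

$$f_t(x)=\frac{b}{x+\sqrt{x^2-t^2}},\qquad f_t'(x)=-\frac{f_t(x)}{\sqrt{x^2-t^2}}.$$

The derivative is negative and increasing, so $f_t$ is strictly decreasing and convex. Its tangent at $z>t$ is

$$x\mapsto\frac bq\Big(1-\frac{x}{z+q}\Big),\qquad q=\sqrt{z^2-t^2}.\tag{6}$$

*Joining the arcs.* By (6), the tangent to $f_\tau$ at $P_{2\tau}$, where $z=5\tau/4$ and $q=3\tau/4$, is

$$g(x)=\frac{2b(2\tau-x)}{3\tau^2}.$$

This is both (III) and (VI), and it passes through $P_\tau=(\tau/2,b/\tau)$. Let $W$ equal $f_0$ on $(0,\tau/2]$, $g$ on $[\tau/2,5\tau/4]$, and $f_\tau$ on $[5\tau/4,\infty)$. Its only corner is at $\tau/2$, where the slope rises from $-2b/\tau^2$ to $-2b/(3\tau^2)$. Thus $W$ is positive, strictly decreasing and convex. It lies on or below both arcs, since $g$ is tangent to $f_\tau$.

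*Adding $P_0$.* Let $c=b$, $\tau/2$ or $\sqrt{b^2+\tau^2}$ in items 1, 2 and 3, respectively. Then $V=W$ to the right of $c$, and $V$ is a line through $P_0$ to the left of $c$. This line supports $W$ at $c$:

1. Line (I) is the tangent (6) with $t=0$ and $q=b$. It touches at $z=c\le\tau/2$.
2. Line (V) passes through $P_\tau$. Its slope $-2(\tau-b)/\tau^2$ lies between the two slopes at the corner, because $b/3\le\tau-b\le b$.
3. Line (VIII) is the tangent (6) with $t=\tau$ and $q=b$. It touches at $z=c\ge5\tau/4$.

Therefore $V$ is positive, strictly decreasing and convex, with $V(0)=1$ and $V\le W$ on $(0,\infty)$. So every $P_L$ lies on or above its graph. In each item $(c,W(c))$ lies on an arc. Hence the graph of $V$ consists of pieces of the arcs and of segments whose endpoints are among the $P_L$. ∎

### D. Proof of Theorem 1

Let $v=V(X_A)$, and let $\ell$ be a supporting line of $V$ at $X_A$. By Lemma 3, $\ell$ is strictly decreasing, has $\ell(0)>v>0$, and lies on or below every $P_L$. Lemma 2 gives a strategy $F_B^*$ such that, with either sensor and for every $F_A\in\mathbb F(X_A)$,

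$$U_B(F_A,F_B^*)\ge\mathbb E[\ell(x_A)]=\ell(\mathbb E[x_A])\ge\ell(X_A)=v.\tag{7}$$

With the inclusive sensor, Lemmas 3 and 1 give $F_A^*\in\mathbb F(X_A)$ such that $U_B(F_A^*,F_B)\le v$ for every $F_B$. So $(F_A^*,F_B^*)$ is an equilibrium and the value is $v$.

With the strict sensor, fix $\varepsilon>0$ and move any atom of $F_A^*$ at $\tau$ to $\tau+\varepsilon$. This reproduces the inclusive sensor's signals and lowers no allocation, so it still holds the Breaker to $v$. Its mean is at most $X_A+\varepsilon$. Playing it with probability $X_A/(X_A+\varepsilon)$, and $0$ otherwise, is admissible and holds the Breaker to $v+\varepsilon/X_A$. Letting $\varepsilon\downarrow0$ and using (7) shows that the value is again $v$. ∎

### E. Proof of Proposition 1

Keep $v$, $\ell$, $F_A^*$ and $F_B^*$ as above, and let $r$ be the zero of $\ell$. If $X_A\le\tau/2$ and $b\le3\tau/4$, then $F_A^*$ can be taken to mix only distributions $H_L$ with $L\le\tau$. It has no atom at $\tau$, so it holds the Breaker to $v$ with either sensor. By (7), $(F_A^*,F_B^*)$ is an equilibrium.

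Now suppose $X_A>\tau/2$ or $b>3\tau/4$. The proof of Lemma 3 shows that $\ell$ is then a tangent to $f_\tau$, so $r>\tau$. We show that the Breaker can earn more than $v$ against any given $F_A\in\mathbb F(X_A)$, which rules out an equilibrium.

*Case 1: $\mathbb P[x_A>\tau]>0$.* Let $K$ be the distribution function of $x_A$ conditional on $x_A>\tau$, and choose $M>\tau$ with $K(M)>0$. Since $K(y)\to0$ as $y\downarrow\tau$, there is an interval $(\tau,\tau+\delta)\subset(\tau,\min\{M,r\})$ on which $K(y)<yK(M)/M$. By (4), $F_{B|1}^*$ gives this interval positive mass. Replace each allocation $y$ in it by $M$ with probability $y/M$ and by $0$ otherwise. This preserves the mean and strictly increases a payoff that was already at least $v$.

*Case 2: $x_A\le\tau$ almost surely.* Here the allocation $\tau$ is a sure win for the Breaker. If $X_A>\tau/2$, playing $\tau$ with probability $\min\{1,b/\tau\}$, and $0$ otherwise, earns at least $\min\{1,b/\tau\}\ge V(\tau/2)>v$.

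If instead $X_A\le\tau/2$, then $b>3\tau/4$ and $\ell(x)=1-x/r$, with $r=b+\sqrt{b^2+\tau^2}>2\tau$. By (5), the mean of $F_{B|0}^*$ is

$$\tau-\frac{\tau^2}{2r}<\frac r2-\frac{\tau^2}{2r}=b.$$

The Breaker can therefore afford to mix in the allocation $\tau$ with a small probability $\eta>0$. Since $v<1$, this earns at least $(1-\eta)v+\eta>v$. ∎
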